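# Minimax estimation of a function in an indirect regression model with equispaced design

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a regression model in which each observation comes from one of $m$ bounded functions, selected by a hidden label with known distribution. One function is smooth and has to be estimated. For a uniform random design, Chesneau and Fadili obtained a polynomial rate governed by the Gram matrix of the label probabilities. We show that no estimator carries this rate over to an equispaced design. For Gaussian noise, we determine the minimax mean integrated squared error over Hölder balls for all label probabilities that avoid a fixed interval just above $1/2$. When the local maxima of these probabilities follow a continuous profile with values in $(1/2,1)$, the risk is of order $(\ln\ln n/\ln n)^2$, and we find its exact constant. For unknown noise of bounded variance, we determine the risk for all label probabilities up to a factor $(\ln n/\ln\ln n)^2$.

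**Keywords** indirect nonparametric regression · equispaced design · minimax lower bound · exact constant · mean-shift contamination.

**2000 Mathematics Subject Classification** 62G08, 62C20, 62G35.

## 1 Introduction

We observe $Y_1,\dots,Y_n$, where
$$Y_i=f_{V_i}(x_i)+\xi_i,\qquad x_i=i/n. \tag{1}$$
The functions $f_1,\dots,f_m:[0,1]\to\mathbb R$, $m\ge2$, are unknown and bounded. The labels $V_i\in\{1,\dots,m\}$ are hidden, but the weights $w_d(i)=\mathbb P(V_i=d)$ are known. The $\xi_i$ are identically distributed and centered, and all labels and errors are independent. For a fixed $\nu$, we want to estimate $f_\nu$ in mean integrated squared error (MISE). Unless stated otherwise, only $f_\nu$ is assumed smooth.

Chesneau and Fadili [5] introduced this model with i.i.d. uniform design points. Let $W=(w_d(i))$ be the $n\times m$ matrix of weights, and let $z_n$ be the $\nu$-th diagonal entry of $(W^TW/n)^{-1}$. Their wavelet estimator has MISE at most
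$$C\big(z_n\ln(n/z_n)/n\big)^{2s/(2s+1)} \tag{2}$$
over a range of Besov balls of smoothness $s$. Their simulations use equispaced points, which are also natural in their application to sensor networks, where $x_i$ is a recording time. In ordinary regression the two designs give the same Hölder rates. It is therefore natural to ask how much of (2) extends to (1).

On the grid, each value $f_d(x_i)$, $d\neq\nu$, is a free parameter seen by one observation only. This links (1) to mean-shift contamination. For a single Gaussian location and unbounded shifts, Kotekal and Gao [9] found the minimax squared error up to constants. It is of order $1/\ln n$ for a fixed fraction of outliers below $1/2$. One-sided shifts are treated in [3], and general known noise in [7], with sample complexity bounds that match up to polynomial factors. These works have a single contamination level. For arbitrary outliers, Chaudhuri, Li and Courtade [4] allow known unequal levels in parametric problems, and Du et al. [8] treat nonparametric regression with a single level. To our knowledge, neither the rate for (1) nor the exact constant for two-sided bounded shifts was known.

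*Contributions.* We obtain four results.

- For Gaussian noise, the minimax MISE over a Hölder ball is of the order of an explicit functional $\Psi_n$ of the weights, provided no $w_\nu(i)$ lies in a fixed interval $(1/2,1/2+\eta)$. The Gram matrix plays no role.
- For Gaussian noise and weights whose local maxima follow a continuous profile above $1/2$, we compute the limit of $(\ln n/\ln\ln n)^2$ times the risk. It is attained adaptively over Besov balls with $s>1/p$.
- For unknown noise of bounded variance, $\Psi_n$ gives the risk for every $W$ up to a factor $(\ln n/\ln\ln n)^2$. Uniform consistency is impossible if the $w_\nu(i)$ stay away from $1$.
- Suppose the weights are periodic of full rank with $w_\nu(i)<1$, and the other functions have Hölder smoothness $t\le 1$. The classical rate is then recovered exactly when $t\ge s/(2s+1)$.

For instance, let $m=2$, $|f_d|\le1$, and let $w_\nu(i)$ alternate between $2/3$ and $1/3$. Then $z_n\to10$, so (2) is almost the classical rate. On the grid, with Gaussian noise, the minimax MISE is asymptotic to
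$$\frac{\pi^2}{36}\Big(\frac{\ln\ln n}{\ln n}\Big)^2,$$
however smooth $f_\nu$ is.

Several of our tools are borrowed. Moment matching by duality comes from [11], and Cai and Low [2] used it to obtain an exact constant at the same scale for the $\ell_1$ norm. Hiding a rough function on a grid is the device of [15]. Chebyshev polynomials were used against mean shifts in [3], and selection by pairwise tests follows [1].

*Paper organization.* Section 2 lists the assumptions and Section 3 defines $\Psi_n$. The estimators are built in Section 4. Section 5 states the results, Section 6 gives examples and Section 7 concludes. The proofs are in Section 8.

## 2 Model assumptions

**Assumption on $(f_d)$.** As in [5], $\max_d\|f_d\|_\infty\le C_*$ for a known $C_*>0$.

**Assumption on $(\xi_i)$.** The law $G$ of $\xi_1$ belongs to the set $\mathcal G_\sigma$ of centered laws with variance at most $\sigma^2$, where $\sigma>0$ is known. We write $G_\sigma=\mathcal N(0,\sigma^2)$.

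**Assumptions on $(V_i)$.** The matrix $W$ may depend on $n$. Set $\varepsilon_i=1-w_\nu(i)$. The following conditions are imposed only where they are named.

**(W1)** For a fixed $\eta\in(0,1/2)$, no $w_\nu(i)$ lies in $(1/2,1/2+\eta)$.

**(W2)** There are a continuous $\bar w:[0,1]\to(1/2,1]$ and positive integers $q_n=n^{o(1)}$ such that
$$\max_{0\le i\le n-q_n}\Big|\max_{i<j\le i+q_n}w_\nu(j)-\bar w(i/n)\Big|\to0.$$

Condition (W2) covers $w_\nu(i)=\bar w(i/n)$. It also covers fixed periodic weights with $\bar w\equiv\max_iw_\nu(i)>1/2$.

For a function class $\mathcal F$ and a noise law, or set of laws, $\mathcal G$, define
$$R_n(\mathcal F,\mathcal G)=\inf_{\widehat f}\ \sup\ \mathbb E\int_0^1\big(\widehat f(x)-f_\nu(x)\big)^2dx.$$
The supremum is over $G\in\mathcal G$ and all $f_1,\dots,f_m$ bounded by $C_*$ with $f_\nu\in\mathcal F$.

## 3 Smoothness classes and blind intervals

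**Hölder and Besov balls.** Let $s,M>0$ and $\ell=\lceil s\rceil-1$. The ball $H^s(M)$ is defined by
$$\max_{j\le\ell}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{s-\ell}}\le M.$$
We also consider Besov balls $B^s_{p,r}(M)$ of continuous functions, with $p,r\ge1$ and $s>1/p$ (see [6]). We use two of their properties, which $H^s(M)$ shares. Such a ball is included in some $H^\alpha(M')$ with $0<\alpha<1$, and it contains all small enough multiples of any given $C^\infty$ function.

**Blind intervals.** Set $\rho(u)=(1+u)^{-u}$ for $u\geq 0$. To a dyadic interval $J=(k2^{-j},(k+1)2^{-j}]\subset(0,1]$ we attach the effective sample size
$$N(J)=\sum_{i:\ x_i\in J,\ \varepsilon_i<1/2}\rho\big(\varepsilon_i/|J|^s\big).$$
We call $J$ *blind* if $|J|^{2s}N(J)\le1$. Dyadic subintervals of a blind interval are blind, and so is every dyadic interval of length at most $1/n$. Hence the maximal blind intervals form a finite partition $\mathcal J$ of $(0,1]$. If $J(x)$ is the element of $\mathcal J$ containing $x$, we put
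$$\Psi_n=\sum_{J\in\mathcal J}|J|^{2s+1}=\int_0^1|J(x)|^{2s}dx. \tag{3}$$
Blind intervals play the role that holes of the design play in noiseless recovery [10].

We define $\Psi_n^0$ in the same way, with $N(J)$ replaced by
$$N^0(J)=\#\{i:\ x_i\in J,\ \varepsilon_i\le|J|^s\}.$$

## 4 Estimators

In this section and in Section 8 we take $C_*=1$, after dividing the data, $M$ and $\sigma$ by $C_*$. Let $\Pi_K$ be the set of real polynomials of degree at most $K$ that are bounded by $1$ on $[-1,1]$.

**Deconvolved polynomials.** For $R\ge1$ and $0<\omega\le1/R$, set $y(\theta)=\sin(\omega\theta)/\sin(\omega R)$. If $P$ has degree at most $K\geq 1$, write $P(y(\theta))=\sum_{|j|\le K}c_je^{\mathrm ij\omega\theta}$. With $\widehat G$ the characteristic function of the noise, define
$$\widetilde P(\theta)=\sum_{|j|\le K}\frac{c_j\,e^{\mathrm ij\omega\theta}}{\widehat G(j\omega)},\qquad\text{so that}\qquad\mathbb E\,\widetilde P(\theta+\xi_1)=P(y(\theta)). \tag{4}$$
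The function $\widetilde P$ is real and depends linearly on $P$. We use two tunings:

- (a) $G\in\mathcal G_\sigma$ and $\omega=1/(K(R+\sigma))$;
- (b) $G=G_\sigma$, $R=1$ and $\omega=K^{-1/2}$.

**Local partition.** Fix a power of two $L>2\ell$. The *cells* of a dyadic interval $D$ are its $L$ dyadic subintervals of length $|D|/L$. Call $D$ *good* if none of its cells is blind. If $(0,1]$ is not good, the estimator is $0$. Otherwise, start from $(0,1]$ and split an interval whenever both its halves are good. This ends with a partition $\mathcal D$ into good intervals. The next two estimators are polynomials of degree at most $\ell$ on each $D\in\mathcal D$. We write $\lambda=(|D|/L)^s$, and $\|\cdot\|_D$ for the supremum norm on $D$.

**Linear estimator.** The estimator $\widehat f^L$ uses the partition built from $N^0$. For a cell $J$ of $D$, let $Z_J$ be the average of the $Y_i$ counted by $N^0(J)$. Let $\pi_J$ be the uniform law on the corresponding $x_i$. On $D$, $\widehat f^L$ is the polynomial $g$ minimizing
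$$\sum_J\Big(Z_J-\int g\,d\pi_J\Big)^2. \tag{5}$$
This is a local version of the discarding rule of [4]. It does not use $G$.

**Tournament estimator.** The estimator $\widehat f^T$ uses the partition built from $N$. It requires $G$ to be known and (W1) to hold. Put $B=ML^s+\ell+1$ and $R=2+B$. Let $c_1$ and $c_2,C_2$ be the constants of Propositions 5 and 4.

Write polynomials in the affine variable that maps $D$ onto $(0,1]$. Let $\Lambda$ be the finite set of those of degree at most $\ell$ with coefficients in $\lambda\mathbb Z$ and $\|g\|_D\le1+B$. Two elements $g,g'$ of $\Lambda$ are compared if
$$\Delta:=c_1\|g-g'\|_D/4\ \ge\ \max(B,C_2)\,\lambda.$$
Note that $\Delta\le R$. By Proposition 5, we can order the pair and fix a cell $J$ so that $g-g'\ge4\Delta$ on $J$. Let $\zeta_i$ be the function given by Proposition 4 for $(\varepsilon_i,\lambda,\Delta)$, and set
$$S=\sum_{i:\ x_i\in J,\ \varepsilon_i<1/2}\mu_i\,\zeta_i\Big(Y_i-\frac{g(x_i)+g'(x_i)}2\Big),\qquad\mu_i=c_2\Delta\sqrt{\rho(\varepsilon_i/\lambda)}. \tag{6}$$
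We say that $g$ beats $g'$ if $S>0$, and that $g'$ beats $g$ otherwise. Let $r(g)$ be the largest $\|g-g'\|_D$ over those $g'$ that beat $g$, or $0$ if there is none. On $D$, $\widehat f^T$ is a minimizer of $r$ over $\Lambda$.

**Midpoint estimator.** Assume $G=G_\sigma$ and (W2), and let $n$ be large. Cut $(0,1]$ into $\lceil e^{\sqrt{\ln n}}\rceil$ intervals of equal length $h$. Each such interval $E$ contains $n_0=\lfloor nh/q_n\rfloor=n^{1-o(1)}$ disjoint runs of $q_n$ consecutive design points. In each run keep an index maximizing $w_\nu$. Let $I_E$ be the set of kept indices and $w_E=\min_{i\in I_E}w_\nu(i)$.

With $A$ as in Proposition 3, let $K$ be the largest integer such that $(AK)^K(K+1)^8\le n_0$. Then $K\sim\ln n/\ln\ln n$. Using tuning (b), define
$$\mathcal S_E=\Big\{v\in[-1,1]:\ \sup_{P\in\Pi_K}\Big|\frac1{n_0}\sum_{i\in I_E}\widetilde P(Y_i)-w_EP(y(v))\Big|\le1-w_E+\frac2K\Big\}. \tag{7}$$
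On $E$, put $\widehat f^M=(\min\mathcal S_E+\max\mathcal S_E)/2$, or $0$ if $\mathcal S_E$ is empty. The criterion (7) is a polynomial counterpart of the Fourier criteria in [7, 9].

## 5 Results

**Theorem 1 (Minimax rate for known noise)** *Consider (1) and let $s,M>0$.*

*(i) For every $n$, $m\ge2$ and $W$,*
$$R_n(H^s(M),G_\sigma)\ge c\,\Psi_n.$$

*(ii) Under (W1), for every known $G\in\mathcal G_\sigma$, the estimator $\widehat f^T$ gives*
$$R_n(H^s(M),G)\le C\,\Psi_n.$$

*The constant $c>0$ depends only on $s,M,C_*,\sigma$. The constant $C$ depends only on these and $\eta$.*

Thus, under (W1), the Gaussian risk is of order $\Psi_n$, and Gaussian noise is least favorable up to a constant among known laws. The weights may be arbitrarily irregular in $i$.

**Theorem 2 (Exact constant)** *Consider (1) under (W2). Let $\mathcal F$ be $H^s(M)$ with $s>0$, or $B^s_{p,r}(M)$ with $s>1/p$. Then*
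$$\lim_{n\to\infty}\Big(\frac{\ln n}{\ln\ln n}\Big)^2R_n(\mathcal F,G_\sigma)=C_*^2\int_0^1\arcsin^2\Big(\frac{1-\bar w(x)}{\bar w(x)}\Big)dx.$$
*The limit is attained by $\widehat f^M$, which does not depend on $\mathcal F$.*

The limit involves neither the smoothness nor $\sigma$. The arcsine comes from Szegő's inequality for trigonometric polynomials. When $\bar w<1$ is constant, the proof gives the same limit for constant $f_\nu$, that is, for a single location under bounded mean shifts.

We now let the noise law be unknown, as in [5].

**Theorem 3 (Unknown noise)** *Consider (1) and let $s,M>0$. For every $n\ge3$, $m\geq 2$ and $W$,*
$$c\max\big(\Psi_n,\ \min_i\varepsilon_i^2\big)\le R_n(H^s(M),\mathcal G_\sigma)\le C\,\Psi_n^0\le C'\Big(\frac{\ln n}{\ln\ln n}\Big)^2\Psi_n.$$
*The upper bound is achieved by $\widehat f^L$. The positive constants depend only on $s,M,C_*,\sigma$.*

The lower bound uses only laws of variance exactly $\sigma^2$, so knowing the variance does not remove it.

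**Theorem 4 (Smooth nuisance functions)** *Suppose that the rows of $W$ repeat periodically those of a fixed $q\times m$ matrix of rank $m$, and that $w_\nu(i)<1$ for all $i$. Let $s,M>0$ and $0<t\le1$. Restrict the supremum in $R_n$ to $f_d\in H^t(M)$ for $d\ne\nu$. Then, as $n\to\infty$, both $R_n(H^s(M),G_\sigma)$ and $R_n(H^s(M),\mathcal G_\sigma)$ are of exact order*
$$n^{-2s/(2s+1)}+n^{-2t}.$$

## 6 Examples

**Periodic weights.** Take fixed periodic weights of rank $m$. Then $z_n$ is bounded, and (2) is nearly the classical rate. Let $w=\max_iw_\nu(i)$. With the other functions merely bounded, Theorems 1–3 give the following orders over $H^s(M)$ on the grid.

| | Gaussian noise | Unknown noise |
|---|---|---|
| $w\le1/2$ | $1$ | $1$ |
| $1/2<w<1$ | $(\ln\ln n/\ln n)^2$ | $1$ |
| $w=1$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |

The middle row shows that the logarithmic factor in Theorem 3 cannot be reduced.

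**Weights spread over the simplex.** Here the rate is polynomial, but its exponent depends on $m$.

**Corollary 1** *Fix $m\geq 2$ and draw the rows of $W$ independently and uniformly from the probability simplex. Then $z_n\to m^2$ in probability. With probability tending to one, $W$ is such that $R_n(H^s(M),G_\sigma)$ and $R_n(H^s(M),\mathcal G_\sigma)$ both lie between two positive constant multiples of*
$$n^{-2s/((m+1)s+1)}.$$

## 7 Conclusion and perspectives

The theorems of [5] rely on the randomness of the design. On a grid, with the other functions merely bounded, the risk depends on how many observations come from $f_\nu$ with high probability, and on where they lie. Three questions are not settled here.

- For unknown noise and general $W$, the bounds of Theorem 3 may differ by a logarithmic factor.
- Theorem 1(ii) excludes weights that approach $1/2$ from above.
- The estimators $\widehat f^T$ and $\widehat f^L$ use $s$. We do not know whether $\Psi_n$ can be attained adaptively for general $W$.

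## 8 Proofs

Recall that $C_*=1$. The positive constants $c,C$ may change from line to line. We write $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. The total variation distance is at most $H$, and $H^2$ is subadditive over products [13, Section 2.4]. The Chebyshev polynomial of degree $K$ is $T_K$.

### 8.1 Auxiliary results

We use three classical inequalities, due to Szegő, Markov and Chebyshev respectively (see [6, Chapter 4] and [12]).

**Lemma 1** *(i) A real trigonometric polynomial $\tau$ of degree at most $K$ with $|\tau|\le1$ satisfies $\tau'^2+K^2\tau^2\le K^2$.*

*(ii) If $P\in\Pi_K$, then $|P'|\le K^2$ on $[-1,1]$.*

*(iii) If $P\in\Pi_K$ and $x$ is real with $|x|\ge1$, then $|P(x)|\le|T_K(x)|\le(2|x|)^K$.*

**Proposition 1** *Let $\varepsilon,b\in[0,1]$, $a\in(0,1]$, and let $K\ge0$ be an integer. For laws $Q^\pm$ on $[-a,a]$, set*
$$F^\pm=\big((1-\varepsilon)\delta_{\pm ab}+\varepsilon Q^\pm\big)*G_\sigma.$$
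*If $\varepsilon\ge1/2$, one can choose $Q^\pm$ so that $F^+=F^-$. If $\varepsilon<1/2$ and*
$$K\arcsin b\le\arcsin\big(\varepsilon/(1-\varepsilon)\big), \tag{8}$$
*one can choose them so that*
$$H^2(F^+,F^-)\le b^2\,\frac{(A_0a^2)^{K+1}}{(K+1)!},$$
*where $A_0$ depends only on $\sigma$.*

**Proof of Proposition 1.** Put $w=1-\varepsilon$. If $\varepsilon\ge1/2$, take $\varepsilon Q^\pm=w\delta_{\mp ab}+(\varepsilon-w)\delta_0$.

Let $\varepsilon<1/2$ and $P\in\Pi_K$. By Lemma 1(i), the map $\vartheta\mapsto\arcsin P(\sin\vartheta)$ is $K$-Lipschitz (apply the lemma to $cP$ and let $c\uparrow1$). Since $K\arcsin b\le\pi/2$, it follows that
$$|P(b)-P(-b)|\le2\sin(K\arcsin b).$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $2\sin(K\arcsin b)$, such that $\int P\,d\mu=P(b)-P(-b)$ whenever $\deg P\le K$. Taking $P=1$ shows that its positive and negative parts $\mu^\pm$ have the same mass $\kappa$. By (8),
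$$\kappa\le\sin(K\arcsin b)\le\min(\varepsilon/w,\ \pi Kb/2).$$
Let $\varepsilon Q^\pm$ be the image of $w\mu^\mp+(\varepsilon-w\kappa)\delta_0$ under $\theta\mapsto a\theta$. The difference of the two mixing laws is then the image of $w(\delta_b-\delta_{-b}-\mu)$. Its moments $m_j$ vanish for $j\le K$. For $j>K$ they satisfy $|m_j|\le(2b+2\kappa)a^j\le\pi jba^j$.

Let $\varphi$ be the density of $G_\sigma$ and $p^\pm$ that of $F^\pm$. Since $w>1/2$,
$$p^++p^-\ge w\{\varphi(\cdot-ab)+\varphi(\cdot+ab)\}\ge e^{-1/(2\sigma^2)}\varphi.$$
Moreover, $\int\varphi(\cdot-\theta)\varphi(\cdot-\theta')/\varphi=e^{\theta\theta'/\sigma^2}$. Therefore
$$H^2\le\int\frac{(p^+-p^-)^2}{p^++p^-}\le e^{1/(2\sigma^2)}\sum_{j>K}\frac{m_j^2}{\sigma^{2j}j!}\le\pi^2e^{1/(2\sigma^2)}b^2\sum_{j>K}\frac{(4a^2/\sigma^2)^j}{j!}.$$
The bound $\sum_{j>K}x^j/j!\le e^xx^{K+1}/(K+1)!$ finishes the proof. □

**Proposition 2** *Let $\mathcal I$ be a finite partition of $(0,1]$ into intervals and $\phi$ a continuous function on $[0,1]$. Let $Q_i^\pm$ be laws on $[-a,a]$, and set*
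$$F_i^\pm=\big((1-\varepsilon_i)\delta_{\pm\phi(x_i)}+\varepsilon_iQ_i^\pm\big)*G_\sigma.$$
*Suppose that $\sum_{x_i\in J}H^2(F_i^+,F_i^-)\le\tau^2$ for each $J\in\mathcal I$. Consider the configurations in which $f_\nu=\sum_J\pm\phi\mathbf 1_J$, and the other $f_d$ all equal a piecewise linear function with knots on the grid and values in $[-a,a]$. Under Gaussian noise, every estimator has maximal MISE at least $(1-\tau)\int_0^1\phi^2$ over these configurations.*

**Proof of Proposition 2.** Draw independent uniform signs, one for each $J$. Given the signs, draw the values $g(x_i)$ independently from $Q_i^\pm$, using the sign of the interval containing $x_i$. Interpolate linearly, with $g$ constant on $[0,x_1]$, and put $f_d=g$ for $d\ne\nu$. Given the signs, the $Y_i$ are independent with laws $F_i^\pm$.

Changing the sign of $J$ alone moves the law of the data by at most $\tau$ in total variation. Also,
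$$\int_J(\widehat f-\phi)^2+\int_J(\widehat f+\phi)^2\ge2\int_J\phi^2.$$
So the Bayes risk on $J$ is at least $(1-\tau)\int_J\phi^2$. Sum over $J$. □

**Proposition 3** *There is $A\ge1$, depending only on $\sigma$, such that every $P\in\Pi_K$ satisfies $\|\widetilde P\|_\infty\le(AK)^K$ under tuning (a), and $\|\widetilde P\|_\infty\le(AK)^{K/2}$ under tuning (b).*

**Proof of Proposition 3.** On $\mathbb R$ we have $|y|\le\pi/(2\omega R)$. By Lemma 1(iii), $P\circ y$ is bounded by $(\pi/(\omega R))^K$, and so is each Fourier coefficient $c_j$.

Under (a), for $|j|\le K$, we have $|\widehat G(j\omega)|\ge1-\sigma^2K^2\omega^2/2\ge1/2$. Hence $\|\widetilde P\|_\infty\le2(2K+1)(\pi(1+\sigma)K)^K$.

Under (b), $|\widehat G(j\omega)|\ge e^{-\sigma^2K/2}$. Hence $\|\widetilde P\|_\infty\le(2K+1)(\pi^2e^{\sigma^2}K)^{K/2}$. □

**Proposition 4** *Let $G\in\mathcal G_\sigma$ and $R\ge1$. There are $c_2,C_2>0$, depending only on $R,\eta,\sigma$, with the following property. If $0\le\varepsilon\le1/2-\eta$, $\lambda>0$ and $C_2\lambda\le\Delta\le R$, there is $\zeta:\mathbb R\to[-1,1]$ such that $u(\theta)=\mathbb E\zeta(\theta+\xi_1)$ is odd and*
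$$(1-\varepsilon)u(\theta)+\varepsilon u(\theta')\ge c_2\Delta\sqrt{\rho(\varepsilon/\lambda)}\qquad\text{for }\Delta\le\theta\le R,\ |\theta'|\le R.$$

**Proof of Proposition 4.** Put $z=\Delta/R$. Let $k$ be the smallest odd positive integer with $kz\ge20\varepsilon/\eta$, and let $K=2k-1$. Define
$$P(x)=\frac1Z\int_0^x\Big(\frac{T_k(t)}t\Big)^2dt,\qquad Z=\int_0^1\Big(\frac{T_k(t)}t\Big)^2dt.$$
Then $P\in\Pi_K$ is odd and increasing.

On $[0,1]$, $|T_k(t)|=|\sin(k\arcsin t)|\le\min(1,kt)$. On $[0,1/k]$, $|T_k(t)|\ge2kt/\pi$. Thus $2k/5\le Z\le2k$. With $v=kz$, we get
$$P(z)\ge\frac{\min(v,1)}5\qquad\text{and}\qquad P(z)\ge1-\frac5{2v}.$$
The first bound for $v\le5$ and the second for $v\ge5$ give $P(z)\ge v/(v+20)$. Since $v\ge\max(z,20\varepsilon/\eta)$,
$$(1-\varepsilon)P(z)-\varepsilon\ge\frac{(1-2\varepsilon)v-20\varepsilon}{v+20}\ge\frac{\eta v}{v+20}\ge\frac{\eta z}{21}. \tag{9}$$

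Take $\zeta=(AK)^{-K}\widetilde P$ with tuning (a). The map $y$ is odd and sends $[-R,R]$ onto $[-1,1]$. By concavity, $y(\theta)\ge\theta/R$ on $[0,R]$. By (4) and (9), the left-hand side in the statement is therefore at least $(AK)^{-K}\eta\Delta/(21R)$.

Finally, let $C_2=160R/\eta$ and $U=\varepsilon/\lambda$. Then $K\le3+40\varepsilon/(\eta z)\le3+U/4$, so
$$(AK)^{2K}\le\big(A(3+U/4)\big)^{6+U/2}\le C(1+U)^U=C/\rho(U).\qquad\square$$

**Proposition 5** *(i) There is $c_1\in(0,1]$, depending only on $\ell$ and $L$, such that for each dyadic $D$ and each polynomial $g$ of degree at most $\ell$, one of $\pm g$ is at least $c_1\|g\|_D$ throughout some cell of $D$.*

*(ii) Let $f\in H^s(M)$. For each cell $J$ of $D$, let $\pi_J$ be a probability on $J$ and $Z_J$ a random variable with $\mathbb E(Z_J-\int f\,d\pi_J)^2\le v^2$. Then the minimizer $\widehat g$ of (5) satisfies $\mathbb E\|\widehat g-f\|_D^2\le C(v^2+|D|^{2s})$.*

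*(iii) If $(0,1]$ is not good, then $\Psi_n\ge L^{-2s-1}$. Otherwise, $\sum_{D\in\mathcal D}|D|^{2s+1}\le(2L)^{2s+1}\Psi_n$. The same holds with $N^0$ and $\Psi^0_n$.*

**Proof of Proposition 5.** (i) We may take $D=(0,1]$. A nonzero $g$ has zeros in at most $2\ell<L$ closed cells. So the continuous function $g\mapsto\max_J\min_{\bar J}|g|$ is positive on the compact sphere $\|g\|_D=1$. Take $c_1$ to be its minimum.

(ii) Let $g_0$ be a Taylor polynomial with $\|f-g_0\|_D\le M|D|^s$. The vector $(\int(\widehat g-g_0)d\pi_J)_J$ is an orthogonal projection of $(Z_J-\int g_0\,d\pi_J)_J$. By (i), its norm is at least $c_1\|\widehat g-g_0\|_D$. The claim follows.

(iii) The first assertion is immediate from (3). For the second, each $D\in\mathcal D$ has a half that is not good. Hence $D$ contains a blind interval of length $|D|/(2L)$. The parent of this interval is a cell of $D$, which is not blind. So the interval belongs to $\mathcal J$. Sum over the disjoint intervals $D$. □

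**Proposition 6** *Let $K\ge3$ and $-1\le u<v\le1$. There is $P\in\Pi_K$ with*
$$|P(u)-P(v)|\ge2\sin\Big(\min\Big\{\frac\pi2,\ \frac{(K-2)(v-u)}2\Big\}\Big).$$

**Proof of Proposition 6.** Let $\kappa=1-2/K$. For $|\tau|\le2/K$, the polynomial $P_0(x)=T_K(\kappa x+\tau)$ belongs to $\Pi_K$. Put $\alpha=\arccos(\kappa u+\tau)$ and $\beta=\arccos(\kappa v+\tau)$, so that $\alpha-\beta\ge\kappa(v-u)$.

As $\tau$ varies, $K(\alpha+\beta)/2$ covers an interval of length at least $4$. Choose $\tau$ so that it lies in $\pi/2+\pi\mathbb Z$. Then
$$|P_0(u)-P_0(v)|=2|\sin(K(\alpha-\beta)/2)|.$$
If $K(\alpha-\beta)\le\pi$, take $P=P_0$.

Otherwise $[K\beta,K\alpha]$ contains two consecutive multiples of $\pi$. So $|P_0(u')-P_0(v')|=2$ for some $u\le u'<v'\le v$. The increasing affine map from $[u,v]$ onto $[u',v']$ has slope at most $1$ and a fixed point in $[u,v]$. It therefore sends $[-1,1]$ into itself. Compose $P_0$ with this map. □

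### 8.2 Proofs of the main results

**Proof of Theorem 1.** *Lower bound.* Fix a nonzero $C^\infty$ function $\psi$ with $0\le\psi\le1$ and support in $(0,1)$. Let $\psi_J$ be its affine copy on $J$, and set
$$\phi=c_0\sum_{J\in\mathcal J}|J|^s\psi_J.$$
The bumps $|J|^s\psi_J$ have uniformly bounded Hölder norms, and all their derivatives vanish at the endpoints of $J$. So, for $c_0\le1/\pi$ small enough, all functions $\sum_J\pm\phi\mathbf 1_J$ lie in $H^s(M)$.

Let $x_i\in J\in\mathcal J$. Apply Proposition 1 with $a=1$, $b=\phi(x_i)$ and $K=\lfloor2u\rfloor$, where $u=\varepsilon_i/|J|^s$. If $\varepsilon_i\ge1/2$, then $F_i^+=F_i^-$. Otherwise (8) holds, because $K\arcsin b\le\pi c_0\varepsilon_i\le\varepsilon_i$. Since $K+1>2u$, we have $1/\rho(u)\le(K+2)^{(K+1)/2}$. Hence
$$H^2(F_i^+,F_i^-)\le c_0^2A_1|J|^{2s}\rho(u),\qquad A_1=\sup_{j\ge1}\frac{A_0^j(j+1)^{j/2}}{j!}<\infty.$$
As $J$ is blind, the sum over $x_i\in J$ is at most $c_0^2A_1$, which is at most $1/4$ for small $c_0$. Proposition 2 gives
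$$R_n(H^s(M),G_\sigma)\ge\tfrac12c_0^2\|\psi\|_2^2\,\Psi_n.$$

*Upper bound.* If $(0,1]$ is not good, the zero estimator has risk at most $1\le C\Psi_n$. Otherwise fix $D\in\mathcal D$. Rounding the coefficients of a Taylor polynomial gives $g_0\in\Lambda$ with $\|f_\nu-g_0\|_D\le B\lambda$.

Consider a compared pair $(g,g')$, ordered as in (6), and put $b_i=(g(x_i)+g'(x_i))/2$. For $x_i\in J$ and every $d$ we have $|f_d(x_i)-b_i|\le R$. If $g=g_0$, then
$$f_\nu(x_i)-b_i\ge2\Delta-B\lambda\ge\Delta.$$
By (W1) and Proposition 4, $\mathbb E\zeta_i(Y_i-b_i)\ge\mu_i$, so $\mathbb ES\ge\sum\mu_i^2$. If $g'=g_0$, oddness gives $\mathbb ES\le-\sum\mu_i^2$.

The cell $J$ is not blind, so
$$\sum\mu_i^2=c_2^2\Delta^2N(J)\ge c_2^2\Delta^2/\lambda^2.$$
By Hoeffding's inequality, $g_0$ loses the comparison with probability at most $\exp(-\sum\mu_i^2/2)$. Consequently
$$\mathbb E\,r(g_0)^2\le\sum_{g\in\Lambda}\|g-g_0\|_D^2\exp\big(-c\|g-g_0\|_D^2/\lambda^2\big)\le C\lambda^2.$$
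The last step holds because the $(g-g_0)/\lambda$ are distinct polynomials of degree at most $\ell$ with integer coefficients, and all norms on $\mathbb R^{\ell+1}$ are equivalent.

If $\widehat f^T$ and $g_0$ are not compared, their distance is at most $C\lambda$. If they are, one beats the other, and their distance is at most $\max\{r(\widehat f^T),r(g_0)\}=r(g_0)$. Hence $\mathbb E\|\widehat f^T-f_\nu\|_D^2\le C|D|^{2s}$. Multiply by $|D|$, sum over $\mathcal D$ and apply Proposition 5(iii). □

**Proof of Theorem 2.** Write $\Theta=\arcsin((1-\bar w)/\bar w)$.

*Lower bound.* Let $\chi\ge0$ be a $C^\infty$ function on $[0,1]$ with $\chi<\Theta$ on its closed support. Since $\Theta$ is continuous, $\int\chi^2$ can be made arbitrarily close to $\int\Theta^2$. Fix $\gamma>0$ and set
$$K=\lceil(1+\gamma)\ln n/\ln\ln n\rceil,\qquad\phi=\chi/K.$$
For large $n$, the functions $\pm\phi$ belong to $\mathcal F$ and are bounded by $1$.

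By (W2), $w_\nu(i)\le\bar w(x_i)+o(1)$ uniformly in $i$. Also $K\arcsin\phi=\chi+o(1)$ uniformly. So for large $n$, (8) holds with $b=\phi(x_i)$ at every $x_i$ in the support of $\chi$ with $\varepsilon_i<1/2$. Off the support it holds trivially. Proposition 1 with $a=1$ yields
$$\sum_iH^2(F_i^+,F_i^-)\le\frac{nA_0^{K+1}}{(K+1)!}=n^{-\gamma+o(1)}.$$
Proposition 2 with $\mathcal I=\{(0,1]\}$ gives $R_n\ge(1-o(1))K^{-2}\int\chi^2$. Let $\gamma\to0$ and $\int\chi^2\to\int\Theta^2$.

*Upper bound.* Now let $K$ be as in (7). Fix $E$, and set
$$\Omega=\sup_{P\in\Pi_K}\Big|\frac1{n_0}\sum_{i\in I_E}\big(\widetilde P(Y_i)-\mathbb E\widetilde P(Y_i)\big)\Big|.$$
Each $P\in\Pi_K$ is a combination of $T_0,\dots,T_K$ with coefficients bounded by $2$. By linearity and Proposition 3,
$$\mathbb E\,\Omega^2\le4(K+1)^2(AK)^K/n_0\le4(K+1)^{-6}.$$
Hence $\mathbb P(\Omega>1/K)\le4K^{-4}$.

For $i\in I_E$, (4) and $w_\nu(i)\ge w_E$ give
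$$\big|\mathbb E\widetilde P(Y_i)-w_EP(y(f_\nu(x_i)))\big|\le1-w_E.$$
On $[-1,1]$ we have $\cos\omega\le y'\le\pi/2$. By Lemma 1(ii), replacing $x_i$ by any $x\in E$ changes $P(y(f_\nu(x_i)))$ by at most $CK^2h^\alpha$. For large $n$ this is at most $1/K$, uniformly over $\mathcal F$. Thus, on the event $\{\Omega\le1/K\}$, we have $f_\nu(x)\in\mathcal S_E$ for all $x\in E$.

Put $r_E=(1-w_E+2/K)/w_E$. By (W2), $w_E=\bar w(x)+o(1)$ uniformly in $E$ and $x\in E$. In particular $r_E<1$ for large $n$. Any $u,v\in\mathcal S_E$ satisfy $|P(y(u))-P(y(v))|\le2r_E$ for all $P\in\Pi_K$. Proposition 6 then forces
$$\frac{|u-v|}2\le\frac{|y(u)-y(v)|}{2\cos\omega}\le\frac{\arcsin r_E}{(K-2)\cos\omega}.$$
Since $\omega\to0$ and $|\widehat f^M-f_\nu|\le2$, we obtain, uniformly in $x$ and over the model,
$$\mathbb E\big(\widehat f^M(x)-f_\nu(x)\big)^2\le\frac{\Theta(x)^2+o(1)}{K^2}+\frac{16}{K^4}.$$
Integrate, and use $K\sim\ln n/\ln\ln n$. Undoing the normalization gives the factor $C_*^2$. □

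**Proof of Theorem 3.** *Lower bound.* The term $\Psi_n$ comes from Theorem 1(i). For the other term, let $\varepsilon=\min(1/2,\min_i\varepsilon_i)$, which we may assume positive. Set $a=\min(1,M,\sigma)$ and $b=a\varepsilon/(1-\varepsilon)\le a$.

Let $U,U'$ be independent, each equal to $-a$ with probability $\varepsilon$ and to $b$ otherwise. They are centered. Let $Z$ be an independent centered Gaussian variable of variance $\sigma^2-\mathbb EU^2\geq 0$.

Consider two scenarios, indexed by $\pm$. The noise has the law of $Z\mp U'$, and $f_\nu\equiv\pm b$. Independently at each $x_i$, the other functions take the common value $\mp a$ with probability $\varepsilon/\varepsilon_i$, and $\pm b$ otherwise. Then the $Y_i$ are i.i.d. with the law of $Z\pm(U-U')$, which is the same for both signs. So the Bayes risk is at least $b^2\ge a^2\min_i\varepsilon_i^2/4$.

*Upper bound.* If $(0,1]$ is not good for $N^0$, the zero estimator suffices. Otherwise, for a cell $J$ of $D\in\mathcal D$,
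$$\Big|\mathbb EZ_J-\int f_\nu\,d\pi_J\Big|\le2\lambda,\qquad\mathbb V(Z_J)\le\frac{1+\sigma^2}{N^0(J)}\le(1+\sigma^2)\lambda^2.$$
Parts (ii) and (iii) of Proposition 5 bound the MISE of $\widehat f^L$ by $C\Psi_n^0$.

*Comparison of $\Psi_n^0$ and $\Psi_n$.* Let $K\ge2$ be the smallest integer with $K^K\ge n$, so that $K\le C\ln n/\ln\ln n$. Let $J$ be blind for $N^0$, and let $J'\subset J$ be dyadic with $|J'|^s\le|J|^s/K$. Splitting the indices according to whether $\varepsilon_i\le|J|^s$, we get
$$|J'|^{2s}N(J')\le K^{-2}|J|^{2s}\big(N^0(J)+n\rho(K)\big)\le2K^{-2}\le1.$$
So $J'$ is blind for $N$. Hence $|J(x)|^s\ge2^{-s}|J|^s/K$ for all $x\in J$. By (3), $\Psi_n^0\le4^sK^2\Psi_n$. □

**Proof of Theorem 4.** It suffices to prove the lower bound for $G_\sigma$ and the upper bound for $\mathcal G_\sigma$.

*Lower bound.* First take $f_d=0$ for $d\ne\nu$. The data can then be simulated from the direct observations $f_\nu(x_i)+\xi_i$, by replacing the $i$-th one by fresh noise with probability $\varepsilon_i$. Theorem 1(i), applied with all $\varepsilon_i=0$, gives the lower bound $cn^{-2s/(2s+1)}$.

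Next put $a=\min(1,M/3)\,n^{-t}$. A piecewise linear $g$ with knots on the grid and $|g|\le a$ satisfies $|g(x)-g(x')|\le2a\min(1,n|x-x'|)$, so $g\in H^t(M)$. Fix $K$ with $2t(K+1)>1$. The $\varepsilon_i$ take finitely many positive values, so some fixed $b\in(0,1]$ satisfies (8) whenever $\varepsilon_i<1/2$. Proposition 1 gives
$$\sum_iH^2(F_i^+,F_i^-)\le Cn^{1-2t(K+1)}\to0.$$
Proposition 2 with $\phi\equiv ab$ and $\mathcal I=\{(0,1]\}$ yields the lower bound $cn^{-2t}$.

*Upper bound.* We apply the dual weights of [5] within each period, in the manner of difference-based estimators [14]. By the rank assumption there is $\beta\in\mathbb R^q$ with $\sum_{j=1}^q\beta_jw_d(j)=\mathbf 1_{\{d=\nu\}}$ for all $d$. The variables $Y'_k=\sum_{j=1}^q\beta_jY_{kq+j}$ are independent and have bounded variances. Moreover,
$$\mathbb EY'_k=f_\nu(x_{kq+q})+O\big(n^{-t}+n^{-\min(s,1)}\big).$$
Partition $(0,1]$ into dyadic intervals of a common length $h\asymp n^{-1/(2s+1)}$. For large $n$, each of their cells $J$ contains at least $cnh$ complete periods. Let $Z_J$ be the average of the corresponding $Y'_k$, and $\pi_J$ the uniform law on the corresponding $x_{kq+q}$. Proposition 5(ii) bounds the MISE by
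$$C\big((nh)^{-1}+h^{2s}+n^{-2t}+n^{-2\min(s,1)}\big)\le C\big(n^{-2s/(2s+1)}+n^{-2t}\big).\qquad\square$$

**Proof of Corollary 1.** By the law of large numbers, $W^TW/n\to(I+\mathbf 1\mathbf 1^T)/(m(m+1))$. The inverse of this matrix has diagonal entries $m^2$.

We have $\mathbb P(\varepsilon_i\le u)=u^{m-1}$ on $[0,1]$, and hence $\mathbb E\rho(\varepsilon_i/\lambda)\le C\lambda^{m-1}$. Put $h_n=n^{-1/((m+1)s+1)}$.

Take a dyadic length $h\in(ch_n/2,ch_n]$ with $c$ small. Each dyadic $J$ of length $h$ satisfies
$$\mathbb E\,h^{2s}N(J)\le Cnh^{(m+1)s+1}\le1/2.$$
So these intervals are blind independently, each with probability at least $1/2$. With probability tending to one, at least a quarter of them are blind, and then $\Psi_n\ge h^{2s}/4$.

Now take a dyadic length $h\in[Ch_n,2Ch_n)$ with $C$ large. For $|J|=h$, the count $N^0(J)$ is binomial with mean at least $nh^{1+(m-1)s}/2\ge2h^{-2s}$. By Chernoff's bound, the probability that some such $J$ is blind for $N^0$ is at most $h^{-1}\exp(-h^{-2s}/4)$, which tends to $0$. Outside this event, $\Psi_n^0\le h^{2s}$. Theorems 1(i) and 3 complete the proof. □
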